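# Time and memory in convex optimal control: recursive shooting and a black-box lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the memory needed to solve a convex optimal control problem with $N$ stages, bounded states in $\mathbb R^n$ and Lipschitz stage costs, when the stages can be evaluated in any order. For every fixed $\delta>0$, a deterministic recursive shooting algorithm prints an $\varepsilon$-optimal trajectory using memory polynomial in $n$ and $\log(N/\varepsilon)$. It makes $N^{1+\delta}$ stage evaluations, up to a factor of the same polynomial kind. No stability, strict convexity or knowledge of the active constraints is assumed. When the stage costs are black boxes, the exponent $\delta$ cannot be removed. If the state dimension and the number of digits both equal $\kappa\ge(\log N)^6$, and the memory has $S$ bits with $\kappa^{14}\le S\le\sqrt N$, then the optimal number of evaluations is $N^{1+\Theta(\log\kappa/\log S)}$, for $N$ a large power of two. The algorithm applies to linear quadratic problems with control and state constraints, the dynamics and general inequalities being satisfied up to $\varepsilon$.

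**Key-words:** Optimal control, multiple shooting, cutting planes, limited memory, oracle complexity.

## 1 Introduction

We consider multistage problems of the form

$$
\operatorname*{Min}_{y_0,\dots,y_N\in Y}\ J(y):=\sum_{t=1}^N f_t(y_{t-1},y_t),\qquad Y:=[-1,1]^n, \tag{P}
$$

where each $f_t$ is convex and Lipschitz. A stage may be a time step or a short shooting interval, and $f_t$ is the cost of joining two states across it. Linear dynamics, controls and constraints are brought into this form in section 4.

Bonnans and Guilbaud [5] treat bounds on the control by a logarithmic penalty, so that shooting applies without prior knowledge of the constrained arcs. The only unknown is then the initial costate, whose dimension does not depend on the horizon. This economy is fragile. The shooting function may amplify errors exponentially in $N$, in which case the costate must be known to a number of digits proportional to $N$. Multiple shooting (Bock and Plitt [4]) controls the amplification by storing nodes along the whole horizon.

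Direct methods store an entire trajectory as well. This holds for interior point methods based on the Riccati recursion (Rao, Wright and Rawlings [15]), and for the nearly linear time algorithm of Dong, Lee and Ye [7]. Griewank's checkpointing [10] reverses a given recursion with $O(\log N)$ stored states. That is enough for an unconstrained linear quadratic problem, but an iterative method for a constrained problem still has to keep its iterate.

It is therefore natural to ask whether the small memory of shooting is compatible with the guarantees of direct methods, and at what price. For convex problems, we show that $N^{1+\delta}$ evaluations suffice, up to factors polynomial in $n$ and $\log(N/\varepsilon)$, with memory $(n\log(N/\varepsilon))^{O(1/\delta)}$. We also show that this relation between the two exponents is optimal up to constants. The lower bound concerns black-box costs, and requires the dimension and the number of digits to be at least polylogarithmic in $N$. We know of no earlier result of either kind for (P).

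Several ingredients come from earlier work. Dong, Jiang, Lee, Padmanabhan and Ye [6] minimize a sum of low-dimensional convex functions with a nearly linear number of exact subgradients, by storing an inner and an outer approximation of every term. Our proposition 1 is a deterministic version of their bound, with one more logarithm. It accepts inexact answers and returns an answer of the same type, so that it can be nested. Its proof runs two copies of the method of inscribed ellipsoids [16] against each other.

Nested cutting planes were used to save memory by Blanchard, Zhang and Jaillet [3]. That work, like the lower bound of Marsden et al. [13], concerns unstructured problems and memory at least as large as the number of variables. Trade-offs of a similar shape are known for stack algorithms in geometry (Barba et al. [2]). Our lower bound uses hidden random directions, as in Nemirovski [14], and the reduction from bounded memory to pebbling developed in cryptography [8, 9].

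Section 2 gives the algorithm. Section 3 proves the lower bound and the resulting trade-off. Section 4 treats constrained linear quadratic problems in discrete and continuous time.

## 2 Recursive shooting

### 2.1 Problem statement and notations

We write $\log$ for the logarithm in base two, and $C$ for absolute constants. Lipschitz constants refer to the norm $|\cdot|_1$. After scaling, we assume the following.

**(A)** Each $f_t:Y^2\to[0,1]$ is convex and 1-Lipschitz.

A *call* specifies a stage $t$ and a point $z\in Y^2$. It returns $f_t(z)$ and a subgradient with entries in $[-1,1]$. An algorithm has *memory $S$* if it keeps at most $S$ bits from one call to the next. Its output is printed and cannot be read back.

An *$\eta$-cut* of a function $g$ at $z$ is an affine function $\varphi$, with slopes in $[-1,1]$, such that

$$\varphi\le g\ \text{ on } Y^2,\qquad \varphi(z)\ge g(z)-\eta .$$

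It is *rounded* if its coefficients are multiples of $h:=\eta/(10n)$. Every $(\eta/2)$-cut yields a rounded $\eta$-cut: round the slopes towards zero, subtract $2nh$, and round the constant term down. This lowers the function on $Y^2$ by at most $5nh=\eta/2$. The algorithm uses calls only to obtain rounded cuts, so approximate calls are sufficient.

### 2.2 Centers of polytopes

Let $K\subset\mathbb R^D$ be a polytope with nonempty interior. Denote by $w(K)$ the maximum of $\ln\operatorname{vol}$ over the ellipsoids contained in $K$. A *center* of $K$ is the center of any such ellipsoid whose $\ln\operatorname{vol}$ is at least $w(K)-1/50$. Finding one is a convex program, solvable in time polynomial in the bit size of the inequalities defining $K$ (see [11, 12]).

The next lemma is a form of the inequality of Tarasov, Khachiyan and Erlikh [16]. We include a proof, based on a weighted logarithmic penalty.

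**Lemma 1** *If a polytope $K'\subset K$ with nonempty interior does not contain a center $\bar x$ of $K$, then $w(K')\le w(K)-1/40$.*

**Proof.** We may assume that the largest ellipsoid in $K$ is the unit ball $\mathbb B$. By John's theorem [1], there are unit vectors $u_j$ and weights $\tau_j>0$ such that

$$K\subset\{x;\ u_j\cdot x\le1\},\qquad \sum\tau_ju_j=0,\qquad\sum\tau_ju_ju_j^T=I .$$

Let $c+E\mathbb B\subset K$, with $E$ symmetric positive definite. Then $u_j^TEu_j\le1-u_j\cdot c$, and hence $\operatorname{tr}E\le D$. Use Jensen's inequality, and then the bound $\ln(1+s)\le s-s^2/(2+2|c|)$, valid for $-1<s\le|c|$. This gives

$$\ln\det E=\sum\tau_j\,u_j^T(\ln E)u_j\le\sum\tau_j\ln(1-u_j\cdot c)\le-\frac{|c|^2}{2+2|c|}.$$

Thus $|c|\ge1/4$ implies $\ln\det E\le-1/40$. In particular $|\bar x|<1/4$.

Now suppose that $c+E\mathbb B\subset K'$ and $|c|<1/4$. This ellipsoid misses $\bar x$, so one of the eigenvalues $\mu_i$ of $E$ is less than $1/2$. Since $\operatorname{tr}E\le D$,

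$$\ln\det E\le\sum_i(\ln\mu_i+1-\mu_i)\le\tfrac12-\ln2<-\tfrac1{40}.\qquad\blacksquare$$

### 2.3 One level of shooting

Let $k\ge2$ and $M\ge1$ be integers, and let $g_1,\dots,g_k:Y^2\to[0,M]$ be convex and 1-Lipschitz. Their value function

$$V(\xi,\xi'):=\min\Big\{\sum_{i=1}^kg_i(y_{i-1},y_i);\ \ y_0=\xi,\ y_k=\xi',\ y_1,\dots,y_{k-1}\in Y\Big\}$$

is again convex and 1-Lipschitz.

An ordinary cutting plane method would evaluate all $k$ terms at each of about $kn$ iterations. Nesting it would cost at least $N^2$ calls. We evaluate only one term per iteration, and select it by comparing trial states with trial costates.

**Proposition 1** *Let $1/\eta$ be a positive integer, and set $\alpha:=\eta/(32k)$ and $\lambda:=\log(2knM/\eta)$. Let $\xi,\xi'\in Y$ have rational coordinates of $O(\lambda)$ bits. A deterministic procedure returns*

(i) *a rounded $\eta$-cut of $V$ at $(\xi,\xi')$,*

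(ii) *nodes $y_1,\dots,y_{k-1}\in Y$, with coordinates multiples of $\eta/(4kn)$, whose cost is at most $V(\xi,\xi')+\eta$.*

*It requests $O(kn\lambda^2)$ rounded $\alpha$-cuts of the $g_i$ in total, at points whose coordinates are multiples of $\alpha/(2n)$. It keeps $O(kn^2\lambda^3)$ bits during a request. Apart from the requests, its running time is polynomial in $k,n,\lambda$.*

**Proof.** *Step 1: lower and upper estimates.* For each $i$ we keep two lists. The first contains affine minorants of $g_i$, initially only the zero function. Their maximum is denoted by $g_i^-$. The second contains *records* $(z,v)$ with $z\in Y^2$ and $g_i(z)\le v$, initially only $(0,M)$. When an $\alpha$-cut $\varphi$ of $g_i$ at $z$ is received, we add $\varphi$ to the first list and $(z,\varphi(z)+\alpha)$ to the second.

Define $V^-$ in the same way as $V(\xi,\xi')$, with $g_i^-$ in place of $g_i$. Then $0\le V^-\le V(\xi,\xi')$.

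For costates $p_0,\dots,p_k\in Y$ and $c\in\mathbb R^k$, set

$$\psi_i(x,x'):=c_i+p_{i-1}\cdot x-p_i\cdot x',\qquad W(c,p):=\sum_ic_i+p_0\cdot\xi-p_k\cdot\xi'.$$

For all nodes with $y_0=\xi$ and $y_k=\xi'$, the sum telescopes:

$$\sum_i\psi_i(y_{i-1},y_i)=W(c,p). \tag{1}$$

Say that $(c,p)$ is *admissible* if $\psi_i(z)\le v$ for every $i$ and every record $(z,v)$ of $g_i$. Let $V^+$ be the maximum of $W$ over admissible pairs. The initial records give $c_i\le M$, so that $V^+\le kM+2n$.

Eliminate $c$ and apply the minimax theorem. We obtain

$$V^+=\min\Big\{\sum_{i=1}^k\bar v_i+\sum_{i=0}^k|\bar x_i'-\bar x_{i+1}|_1\Big\}, \tag{2}$$

where $(\bar x_i,\bar x_i',\bar v_i)$ ranges over the convex hull of the records of $g_i$, and $\bar x_0':=\xi$, $\bar x_{k+1}:=\xi'$. Take a minimizer in (2). By convexity and the Lipschitz property, the nodes $y_i:=\bar x_i'$, $1\le i<k$, have cost at most $V^+$. Hence

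$$V^-\le V(\xi,\xi')\le V^+ .$$

Both estimates are values of explicit linear programs, and they improve as the lists grow.

We stop when $V^+-V^-\le\eta/2$. Rounding the above nodes towards zero costs at most $\eta/2$, which gives (ii). As a function of the endpoints, $V^-$ is convex and 1-Lipschitz on $\mathbb R^{2n}$, and lies below $V$ on $Y^2$. Linear programming duality provides a supporting affine function at $(\xi,\xi')$. It is an $(\eta/2)$-cut of $V$, and rounding gives (i).

*Step 2: phases.* Set $\beta:=\eta/16$, and suppose that the gap $G:=V^+-V^-$ exceeds $8\beta$. Fix a multiple $\gamma$ of $\beta$ nearest to $(V^++V^-)/2$. The phase continues as long as

$$V^-\le\gamma-2\beta\quad\text{and}\quad V^+\ge\gamma+2\beta. \tag{3}$$

When it ends, the gap is at most $G/2+5\beta/2\le 7G/8$. So there are $O(\lambda)$ phases.

During a phase, consider the two decreasing polytopes

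$$\mathcal P:=\Big\{(y,\theta)\in Y^{k-1}\times\mathbb R^k;\ \ \theta_i\ge g_i^-(y_{i-1},y_i)\ \text{for all } i,\ \ \sum\theta_i\le\gamma-\beta\Big\},$$

$$\mathcal D:=\{(c,p)\ \text{admissible};\ \ W(c,p)\ge\gamma+\beta\}.$$

Their dimensions are at most $3kn$, and their coordinates are bounded by $2^{O(\lambda)}$.

Under (3), each of them contains a cube of side $\rho:=\beta/(5kn)$. For $\mathcal P$, take nodes $y^*$ attaining $V^-$. Let $y$ vary in a cube of side $\rho$ that contains $y^*$ and lies in $Y^{k-1}$, and let $\theta_i-g_i^-(y^*_{i-1},y^*_i)$ vary in $[2n\rho,2n\rho+\rho]$. The constraints on each $\theta_i$ hold, and $\sum\theta_i\le V^-+3kn\rho\le\gamma-\beta$.

For $\mathcal D$, take $(c^*,p^*)$ attaining $V^+$. Let $p$ vary in the same way around $p^*$, and let $c_i^*-c_i$ vary in $[2n\rho,2n\rho+\rho]$. These pairs are admissible, and $W\ge V^+-5kn\rho\ge\gamma+\beta$.

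*Step 3: one iteration.* Compute centers $(y,\theta)$ of $\mathcal P$ and $(c,p)$ of $\mathcal D$. By (1), there is an index $i$ such that $z:=(y_{i-1},y_i)$ satisfies

$$\psi_i(z)-\theta_i\ge2\beta/k=4\alpha .$$

Round $z$ towards zero to a point $\tilde z$ of the stated grid, so that $|z-\tilde z|_1\le\alpha$. Request an $\alpha$-cut $\varphi$ of $g_i$ at $\tilde z$, and update the lists.

If $\varphi(z)>\theta_i$, the new minorant removes the center of $\mathcal P$. Otherwise,

$$\psi_i(\tilde z)\ge\theta_i+3\alpha\ge\varphi(z)+3\alpha\ge\varphi(\tilde z)+2\alpha,$$

and the new record removes the center of $\mathcal D$.

By lemma 1, each iteration that does not end the phase lowers $w(\mathcal P)+w(\mathcal D)$ by at least $1/40$. By step 2, this sum stays in an interval of length $O(kn\lambda)$. A phase therefore has $O(kn\lambda)$ iterations.

During a request we keep only the endpoints, $\gamma$, $i$, $\tilde z$ and the lists. The lists have $O(kn\lambda^2)$ entries of $O(n\lambda)$ bits each. All other computations are linear programs, computations of centers and roundings, on data of this size. ■

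### 2.4 The recursion

**Theorem 1** *Assume (A). Let $N\ge2$, $0<\varepsilon\le1$ and $b:=\lceil\log(2nN/\varepsilon)\rceil$, and let $L$ be an integer with $1\le L\le\log N$. A deterministic algorithm computes $\operatorname{val}(P)$ within $\varepsilon$, and prints in chronological order a trajectory with $J(y)\le\operatorname{val}(P)+\varepsilon$. It uses at most*

$$N\,(Cnb^2)^L\ \text{ calls}\qquad\text{and memory}\qquad C\,L\,N^{1/L}n^2b^3 .$$

*Its total working space is at most $(N^{1/L}nb)^C$ bits. Its number of bit operations is at most $(N^{1/L}nb)^C$ times the above bound on calls.*

**Proof.** Let $k:=\lceil(N+2)^{1/L}\rceil$, so that $k^L\le2^{L+1}N\le2N^2$. Add stages of zero cost, at least one at each end, to obtain $k^L$ stages. Fixing the two extreme states at $0$ then leaves the optimal value unchanged.

Divide the horizon into $k$ equal blocks, divide each block in the same way, and so on. A block of level $l$ has $k^l$ stages. Its value function takes values in $[0,N]$, and is obtained from those of its $k$ sub-blocks as in section 2.3.

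To compute a rounded $\eta$-cut for a block of level $0$, make one call and round. For a block of level $l\ge1$, apply proposition 1 with $M=N$, and answer each request recursively with tolerance $\eta/(32k)$. The lists of a sub-block are erased as soon as its cut has been returned.

We start from $\eta_0:=1/(k^L\lceil1/\varepsilon\rceil)$. Every tolerance is then at least $\eta_0(32k)^{-L}\ge\varepsilon/(8N^9)$, so $\lambda=O(b)$ at all levels. Processing a block of level $l$ costs at most $(C_0knb^2)^l$ calls, for an absolute constant $C_0\ge2$. The cut for the whole horizon at $(0,0)$ gives the optimal value within $\varepsilon$.

To print a trajectory, compute the nodes of proposition 1(ii) for the whole horizon, with tolerance $\eta_0$. Freeze them, and treat the $k$ sub-blocks from left to right in the same manner, again with tolerance $\eta_0$. Each block of positive level adds at most $\eta_0$ to the cost. There are fewer than $k^L$ such blocks, so the total error is at most $\varepsilon$. The number of calls is at most

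$$\sum_{l=1}^Lk^{L-l}(C_0knb^2)^l\le2k^L(C_0nb^2)^L\le N(8C_0nb^2)^L .$$

At any moment at most one block of each level is open, and it holds $O(kn^2b^3)$ bits. Since $k\le4N^{1/L}$, this gives the bound on memory. The remaining bounds follow from the polynomial running time in proposition 1. ■

**Corollary 1** *Under the same assumptions, let $0<\delta\le1$. Then (P) can be solved within $\varepsilon$ with $Cnb^2N^{1+\delta}$ calls, $(nb)^{O(1/\delta)}$ bits of working space, and $N^{1+\delta}(nb)^{O(1/\delta)}$ bit operations.*

**Proof.** Set $K:=Cnb^2$ and $L:=\max\{1,\lfloor\delta\log N/\log K\rfloor\}$. Then $K^L\le KN^\delta$ and $N^{1/L}\le K^{2/\delta}$. ■

## 3 A lower bound for black-box costs

The algorithm loses a factor polynomial in $n$ and $b$ at each level, because it solves the same block repeatedly from scratch. We now show that, in the worst case, every algorithm with small memory incurs such a loss.

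In this section, computation between calls is unrestricted. Besides its $S$ bits, the algorithm may consult the number of calls already made and a random string drawn in advance. It *solves* a class of problems within $\varepsilon$ if, for each problem and each valid choice of subgradients, it returns the optimal value within $\varepsilon$ with probability at least $2/3$. Calls are counted in the worst case.

### 3.1 Setting of the problem

Let $N=2^H$ with $H\ge3$, and let $r$ be an integer with $1\le r<N$. Set

$$d:=64H,\qquad n:=(2H+1)(r+1)d,\qquad \varepsilon:=\frac{N^{-5(r+1)}}{32n}. \tag{4}$$

A *gate* is a pair $g=(j,I)$, where $0\le j\le r$ and $I$ is a dyadic interval of $I_0:=\{1,\dots,N\}$. Its *predecessors* are defined as follows.

- If $I$ has halves $I'$ and $I''$, they are $(j,I')$ and $(j,I'')$.
- If $I=\{t\}$ and $j\ge1$, they are the $H+1$ gates $(j-1,I')$ with $t\in I'$.
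- If $I=\{t\}$ and $j=0$, there are none.

We write $g'\prec g$ when $g'$ is a predecessor of $g$. We add a final gate $\star$, with interval $I_0$ and sole predecessor $(r,I_0)$.

The gate $g=(j,I)$ is *stored* at all times in the dyadic parent of $I$, or at all times in $I_0$ if $I=I_0$. At those times it occupies a block $y_t^g$ of $d$ coordinates of the state. The position of this block is determined by $j$, the length of $I$, and whether $I$ is a left or a right half. Gates sharing a position are stored at disjoint times, and the total dimension is $n$. At every time in the interval of a gate, all its predecessors are stored.

Give each gate $g\ne\star$ a *label* $v_g\in\{-1,1\}^d$, and fix $\sigma\in\{0,1\}$. Define

$$e_g(y_t):=1-\frac{v_g\cdot y_t^g}{d}\in[0,2],\qquad F_g:=\Big(e_g-5\sum_{g'\prec g}e_{g'}\Big)_+,\qquad F_\star:=\sigma\,\big(2-5e_{(r,I_0)}\big)_+ .$$

The stage costs are given by

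$$6n\,f_t(y_{t-1},y_t):=\sum_{g\text{ whose interval contains }t}F_g(y_t)\ +\sum_{g\text{ stored at }t-1\text{ and }t}|y^g_t-y^g_{t-1}|_1 . \tag{5}$$

The first sum has at most $n$ terms, each with values in $[0,2]$ and Lipschitz constant at most $5$. Hence (A) holds. Subgradients are computed term by term, with a fixed rule at kinks.

**Lemma 2** *The optimal value is $0$ if $\sigma=0$, and exceeds $2\varepsilon$ if $\sigma=1$.*

**Proof.** If $\sigma=0$, take $y_t^g=v_g$ whenever $g$ is stored.

Let $\sigma=1$, let $y$ be any trajectory, and set $\Xi:=6nJ(y)$. Denote by $E_g$ the maximum of $e_g(y_t)$ over the times when $g$ is stored. The second sum in (5) shows that $e_g(y_t)$ varies by at most $\Xi$ over these times. The first sum then gives

$$E_g\le5\sum_{g'\prec g}E_{g'}+2\Xi .$$

Let $m_j:=\max_I E_{(j,I)}+\Xi$ and $m_{-1}:=\Xi$. At a gate $(j,\{t\})$ we have $E_g+\Xi\le5(H+1)m_{j-1}$. Each of the $H$ passages to a longer interval multiplies the bound by at most $10$. Therefore

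$$m_j\le5(H+1)10^Hm_{j-1}\le N^5m_{j-1}.$$

The term $F_\star$ gives $2\le5E_{(r,I_0)}+\Xi\le5N^{5(r+1)}\Xi$. Thus $J(y)\ge N^{-5(r+1)}/(15n)>2\varepsilon$. ■

### 3.2 What an algorithm can remember

A call at stage $t$ *hits* a gate $g$ if the interval of $g$ contains $t$, and $e_{g'}\le1/2$ at the queried point for every $g'\prec g$. The call then *uses* the predecessors of $g$. A gate is *disclosed* by a call that hits it or uses it.

If a term $F_g$ appears in $f_t$ and $g$ is not hit, then $F_g$ vanishes near the queried point. So the reply is determined by the query, $\sigma$, the set of gates hit, and the labels of the gates disclosed.

Number the calls $1,2,\dots$. For $\tau\ge0$, let $R_\tau$ be the set of gates that are used by some call $\tau'>\tau$ without having been hit by any call strictly between $\tau$ and $\tau'$. Equivalently, the first call after $\tau$ that discloses such a gate uses it.

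**Lemma 3** *Consider an algorithm with memory $S\ge1$ that makes at most $N^2$ calls. Fix $\sigma$ and its random string, and draw the labels independently and uniformly. With probability greater than $2/3$,*

$$R_0=\emptyset\quad\text{and}\quad|R_\tau|<S\ \text{ for all }\tau. \tag{6}$$

**Proof.** Fix $\tau$, a memory content, and an integer $q\ge1$. Run the algorithm from that content, up to call $N^2$ at most. We first bound the probability that $|R_\tau|\ge q$ for this run.

On that event, list the first $q$ elements of $R_\tau$, each with the call that first uses it. Ties are broken in a fixed order. There are at most $2N^2$ labelled gates, hence at most $N^{5q}$ possible lists.

Given a list, consider the following simulation, in which labels are revealed progressively. At each call:

1. Reveal the labels of the gates listed for this call. Declare failure if one of these gates was already revealed, is not stored at the queried stage, or has $e_g>1/2$ at the queried point.
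2. Treat a gate as hit if its interval contains the queried stage, and all its predecessors are now revealed and satisfy $e_{g'}\le1/2$.
3. Reveal the labels of the gates so selected, and reply accordingly.

Suppose the list is the correct one for the labels drawn. Before the last listed call, every used gate is either already disclosed or listed for the current call. By induction, the simulation makes the same queries as the true run up to and including the last listed call, and does not fail.

In the simulation, an unrevealed label is independent of everything seen so far, including the current query. By Hoeffding's inequality it passes the test $e_g\le1/2$ with probability at most $e^{-d/8}\le N^{-11}$. A given list is therefore correct with probability at most $N^{-11q}$, and

$$\Pr(|R_\tau|\ge q)\le N^{-6q}.$$

Apply this with $q=1$ to the initial memory content. Apply it also with $q=S$ to every $\tau<N^2$ and each of the $2^S$ memory contents, which covers the content that actually occurs. The probability that (6) fails is at most $N^{-6}+N^22^SN^{-6S}\le2N^{-3}<1/3$. ■

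Let $k$ be the least power of two with $k\ge2S$. A dyadic interval $I$ is *clean at $\tau$* if $R_\tau$ contains no gate whose interval lies in $I$.

**Lemma 4** *Assume (6). Let $I$ be clean at $\tau$, with $|I|\ge k^l$ for an integer $l\ge0$. Suppose that $(j,I)$ is hit after $\tau$, for the first time by call $\tau'$. Then the number of calls in $(\tau,\tau']$ made at stages of $I$ is at least*

$$|I|\,2^{-l}\binom{l+j}{l}.$$

**Proof.** Since $I$ is clean, whenever a gate is hit after $\tau$, each of its predecessors with interval in $I$ has been hit by a strictly earlier call after $\tau$. Hence all gates $(j,I')$ with $I'\subset I$ are hit in $(\tau,\tau']$. Hitting $(j,\{t\})$ requires a call at stage $t$, so there are at least $|I|$ calls. This settles the cases $l=0$ and $j=0$.

Let $l,j\ge1$, and argue by induction on $l+j$. The gate $(j-1,I)$ is a predecessor of every $(j,\{t\})$ with $t\in I$. It is therefore hit after $\tau$, for the first time by some call $\tau_1<\tau'$. Moreover, no gate $(j,I')$ with $I'\subset I$ is hit in $(\tau,\tau_1]$. Indeed, such a hit would require one on some $(j,\{t\})$ with $t\in I$, and a strictly earlier one on $(j-1,I)$.

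By induction, $(\tau,\tau_1]$ contains at least $|I|2^{-l}\binom{l+j-1}{l}$ calls at stages of $I$.

Divide $I$ into $k$ equal parts. Since $|R_{\tau_1}|<k/2$, at least $k/2$ parts are clean at $\tau_1$. For each such part $I'$, the gate $(j,I')$ is hit in $(\tau_1,\tau']$. By induction, these disjoint parts together receive at least

$$\frac k2\cdot\frac{|I|}{k}\,2^{-(l-1)}\binom{l+j-1}{l-1}=|I|\,2^{-l}\binom{l+j-1}{l-1}$$

calls in $(\tau_1,\tau']$. Adding the two counts gives the result. ■

### 3.3 The trade-off

**Theorem 2** *Let $N=2^H\ge8$ and $1\le r<N$, and let $n$ and $\varepsilon$ be given by (4). Consider a possibly randomized algorithm with memory $S\ge1$, which accesses the costs only through calls. If it solves within $\varepsilon$ all problems (P) of this size satisfying (A), then its number of calls is at least*

$$\min\Big\{N^2,\ N\,2^{-L}\binom{L+r}{L}\Big\},\qquad\text{where } L:=\Big\lfloor\frac{\log N}{\lceil\log 2S\rceil}\Big\rfloor .$$

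**Proof.** Assume that it makes at most $N^2$ calls. Draw the labels at random, and run it for $\sigma=0$ and for $\sigma=1$ with the same labels and random string. With probability at least $1/3$ both outputs are correct, and then they differ by lemma 2.

The two runs coincide until $\star$ is hit. So, with probability at least $1/3$, the run for $\sigma=0$ hits $\star$. By lemma 3, some such run also satisfies (6).

In that run $(r,I_0)$ is used. Since $R_0=\emptyset$, it has been hit, and $I_0$ is clean at $0$. As $N\ge k^L$, lemma 4 applies with $l=L$ and $j=r$. ■

Denote by $Q(N,\kappa,S)$ the least number of calls with which an algorithm of memory $S$ solves, within $2^{-\kappa}$, all problems (P) satisfying (A) with $n=\kappa$.

**Theorem 3** *Let $N$ be a sufficiently large power of two. Let $\kappa$ and $S$ be integers with $\kappa\ge(\log N)^6$ and $\kappa^{14}\le S\le\sqrt N$, and set $\vartheta:=\log\kappa/\log S$. Then*

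$$N^{1+\vartheta/11}\le Q(N,\kappa,S)\le N^{1+10\vartheta}.$$

**Proof.** Write $H=\log N$. For the upper bound, apply theorem 1 with $L:=\lceil2H/\log S\rceil$. Then $L\le5H/(2\log S)$, $N^{1/L}\le\sqrt S$ and $b\le2\kappa$. For large $N$, the memory is at most $\kappa^7\sqrt S\le S$, and the number of calls is at most $N\kappa^{4L}\le N^{1+10\vartheta}$.

For the lower bound, take $r:=\lfloor\sqrt\kappa\rfloor$ in theorem 2. Since $\sqrt\kappa\ge H^3$, the parameters (4) satisfy $n\le384H^2\sqrt\kappa\le\kappa$ and $\varepsilon\ge2^{-\kappa}$ for large $N$. Unused coordinates bring the dimension up to $\kappa$.

We have $\lceil\log2S\rceil\le\frac43\log S\le H$, so the integer $L$ of theorem 2 is at least $3H/(8\log S)$. Also $r/(2L)\ge\sqrt\kappa/(4H)\ge\kappa^{1/4}$. Hence

$$2^{-L}\binom{L+r}{L}\ge\Big(\frac r{2L}\Big)^L\ge\kappa^{L/4}\ge N^{3\vartheta/32}\ge N^{\vartheta/11}.$$

Since $N^{1+\vartheta/11}\le N^2$, the result follows. ■

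**Remark 1** *Take $\kappa=(\log N)^6$. With memory $(\log N)^a$, for a fixed integer $a\ge84$, the optimal number of calls is $N^{1+\Theta(1/a)}$. Reaching $N(\log N)^{O(1)}$ calls requires memory $N^{\Omega(1)}$, and every fixed positive power of $N$ is sufficient.*

**Remark 2** *Theorem 2 does not apply to algorithms that read formulas for the $f_t$, and it needs a growing state dimension. We leave open whether, for fixed $n$, polylogarithmic memory is compatible with a nearly linear number of calls.*

## 4 Some applications

The following consequences of corollary 1 are complexity statements. We have not optimized the polynomial factors, and make no claim about practical speed.

### 4.1 Linear quadratic problems with control and state constraints

Given $x_0$, consider

$$
\left\{\begin{array}{l}
\operatorname{Min}\ \displaystyle\sum_{t=1}^Nq_t(x_t,u_t),\\[2mm]
x_t=A_tx_{t-1}+B_tu_t+c_t,\qquad G_tx_t+D_tu_t\le h_t,\qquad (x_t,u_t)\in[-1,1]^n .
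\end{array}\right. \tag{7}
$$

The $q_t$ are convex quadratic functions, possibly linear, and there are at most $n$ general inequalities per stage. All coefficients are rational numbers of at most $b$ bits, where $b\ge\log(2nN)$. They are held in read-only memory with random access.

**Corollary 2** *Let (7) be feasible and $0<\delta\le1$. With $N^{1+\delta}(nb)^{O(1/\delta)}$ bit operations and $(nb)^{O(1/\delta)}$ bits of working space, one can print a sequence $(x_t,u_t)\in[-1,1]^n$ whose cost is at most $\operatorname{val}(7)+2^{-b}$. The violations of the state equations and inequalities add up to at most $2^{-b}$.*

**Proof.** Set $y_t:=(x_t,u_t)$, and choose an integer $M=2^{O(b)}$ with $|q_t|\le M$ on $Y$. Let $\omega_t(y_{t-1},y_t)$ be the sum of the violations at stage $t$, with the given $x_0$ used at $t=1$. Set $\Lambda:=2^b(2NM+1)$.

The convex functions $q_t+M+\Lambda\omega_t$ satisfy (A) after division by a common factor $2^{O(b)}$, and a call takes polynomial time. Corollary 1 yields a sequence such that

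$$\sum q_t+\Lambda\sum\omega_t\le\operatorname{val}(7)+2^{-b}.$$

This gives the bound on the cost, and also $\Lambda\sum\omega_t\le2NM+1$. ■

### 4.2 Long horizons in continuous time

Consider the linear quadratic problem of [5] on $[0,N]$:

$$\operatorname{Min}\ \frac12\int_0^N\big(|x-\hat x|^2+\nu|u-\hat u|^2\big)\,ds,\qquad\dot x=A(s)x+B(s)u,\quad x(0)=x_0,\quad u(s)\in U .$$

Here $U$ is a compact box, and we allow $\nu=0$. Assume that $A,B,\hat x,\hat u,\nu$ and $U$ are bounded in norm by a fixed constant. Assume also that an optimal state stays in a known cube $[-R,R]^n$, with $R\ge1$.

For $\xi,\xi'$ in this cube, let $\Phi_t(\xi,\xi')$ be the minimum, over admissible controls on $[t-1,t]$, of the running cost plus $\Lambda|x(t)-\xi'|_1$. The state starts from $\xi$, or from $x_0$ if $t=1$. These functions are convex, and their values and Lipschitz constants are bounded polynomially in $n,R,\Lambda$.

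Let $M=O(nR^2)$ bound the running cost on one interval, and take $\Lambda:=(NM+1)/\varepsilon$. After scaling, corollary 1 applies with $b=O(\log(2nNR/\varepsilon))$. As in corollary 2, the printed nodes are joined by arcs with admissible controls, whose total cost is at most the optimal value plus $\varepsilon$. The jumps of the state at the nodes add up to at most $\varepsilon$.

The long problem is thus reduced to $O(nb^2N^{1+\delta})$ approximate evaluations of value functions on intervals of unit length, each returning a cut. Beyond the workspace of the solver for one such interval, $(nb)^{O(1/\delta)}$ bits suffice, whatever the number and the nature of the constrained arcs.
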